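\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\h}{\mathfrak h}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Diff}{Diff}

\begin{document}

\begin{frontmatter}

\title{Steering the self-motions of planar and generic spatial manipulators via a single task-space leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Redundant manipulators that track a common leader by pseudoinverse control drift along their self-motion manifolds.
This paper determines, up to arbitrarily small errors, which drifts occur for revolute arms without joint limits.
The results cover position tracking by every planar arm with at least three joints, and position or pose tracking by almost every redundant spatial arm.
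Closed leader paths in an arbitrarily small ball of regular values approximate, with all derivatives, every diffeomorphism of the self-motion manifold that is isotopic to the identity.
One path does this independently for any finite number of designs, provided that designs with equally many joints are distinguished by their fold values.
We deduce a necessary and sufficient condition for steering all postures exactly by the leader alone.
We also obtain periodic leaders that bring almost every unknown posture to a prescribed one in its component, and periodic leaders that cause chaos whenever the redundancy is at least two.
The proof combines an analysis of fold singularities with a Stone--Weierstrass criterion for Lie algebras of vector fields.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In teleoperation and cooperative manipulation, one task-space trajectory is often sent to several manipulators of different designs.
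Ge et al.\ \cite{Ge} developed controller-estimator algorithms by which such multiple heterogeneous manipulators (MHMs) track a time-varying leader.
They separate a maintask, which is set by the leader, from subtasks, which concern the posture and are assigned to local null-space inputs.
When these inputs are switched off, the joints move according to the Jacobian pseudoinverse.
This raises the question of how much of the posture of the whole team is controlled by the leader itself.

For one manipulator, Klein and Huang \cite{KH} showed that a closed task path need not produce a closed joint path.
Shamir and Yomdin \cite{SY} related repeatability to Lie brackets and to invariant ``stable surfaces'', and necessary conditions for such surfaces were given in \cite{RM}.
De Luca and Oriolo \cite{DO} used the drift to reconfigure a robot through end-effector commands.
Chaotic self-motions have been reported in numerical studies \cite{VFM,DM}.
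The closest general result is due to Hausmann \cite{Hau}.
For a chain whose speed is measured by the absolute motions of its links, he identified the sets reachable from one posture with orbits of products of M\"obius groups.
That metric differs from the joint metric used by the pseudoinverse in \cite{Ge}.
Moreover, knowing where one posture can be sent does not determine what a path does to all postures at once.
The latter is an ensemble control problem in the sense of Agrachev and Sarychev \cite{AS}, who treat generic vector fields and fields with an assumed approximation property.
The fields of a manipulator depend on finitely many geometric parameters, so genericity among all vector fields gives no information about them.

We solve this ensemble problem for all redundant planar revolute arms with a position task, and for almost all redundant spatial revolute arms with a position or pose task.
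Joint limits and collisions are not considered.
For teams, designs with equally many joints must satisfy the separation condition A3 below.
Our contributions are the following.
1) Beyond the failure of repeatability \cite{KH,SY,RM}, any two regular postures of such an arm are joined by a pseudoinverse motion, and no stable surface exists.
2) Beyond the steering of one posture \cite{DO,Hau}, the return maps of small closed leader paths are dense in the identity component of the diffeomorphism group, simultaneously for all designs in the team (Theorem \ref{t:main}).
3) It follows that the leader alone can assign the postures of arbitrarily many followers, can synchronize identical followers in joint space from almost all postures in a component, and can produce chaos when the redundancy is at least two.
4) The approximation property is derived from a finite-order test at one and two points (Theorem \ref{t:SW}).
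This test combines Razmyslov's central polynomials \cite{Raz} with Nachbin's theorem \cite{Nac}.

Section 2 describes the model and the assumptions.
Section 3 proves the main results under these assumptions, Section 4 verifies the assumptions for planar and spatial arms, and Section 5 concludes.

\emph{Notation:} $\mathbb T^p$ is the $p$-torus.
$\langle\cdot,\cdot\rangle$ is the Euclidean product, extended bilinearly to complex vectors.
$j^k_qY$ is the $k$-jet of a vector field $Y$ at $q$, and $(\ad X)Y=[X,Y]$.
For a compact manifold $M$, whose components may have different dimensions, $\Diff_0(M)$ is the group of diffeomorphisms isotopic to the identity.
Convergence of maps and fields means locally uniform convergence of all derivatives.

\section{Preliminaries}

\subsection{Kinematics}

The task space $\mathcal X$ is $\R^2$, $\R^3$ or $SE(3)$, and $m=\dim\mathcal X$.
A \emph{design} is the forward kinematics
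\[
\psi:\mathbb T^p\to\mathcal X,\qquad \psi(q)=e^{q_1S_1}\cdots e^{q_pS_p}x_*,
\]
where $S_k$ generates the unit-speed rotation about the $k$th axis.
The placement of the base is part of the design.
We assume that the redundancy $d=p-m$ is positive.
A posture is \emph{regular} if the Jacobian $J=d\psi$ has rank $m$, and \emph{singular} otherwise.
The images of singular postures are the \emph{critical values}, and all other points of $\mathcal X$ are \emph{regular values}.

Let $x_0(t)$ be the leader.
If the subtask input in \cite{Ge} is zero, and the tracking errors and sliding variables vanish, each follower obeys
\begin{equation}\label{e:pinv}
\dot q=J^T(JJ^T)^{-1}\dot x_0,\qquad \psi(q)=x_0.
\end{equation}
All our results concern (\ref{e:pinv}).
It says that $\dot q$ is the unique preimage of $\dot x_0$ orthogonal to $\ker J$ in the joint metric $\sum dq_k^2$.

Suppose that $J$ has rank $m-1$ at $q$, and let $\phi$ be a function on $\mathcal X$ with $d\phi\ne0$ and $d\phi\,J=0$ there.
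The Hessian of $\phi\circ\psi$ on $\ker J$ is determined up to a nonzero factor.
The posture $q$ is a \emph{fold} if this form is nondegenerate.
A fold is \emph{anisotropic} if the form is not a multiple of the joint metric on $\ker J$.
Let $\mathcal N$ be the image of the singular postures that are not anisotropic folds.
It is compact and semialgebraic.

The MHMs consist of any number of copies of finitely many distinct designs $\psi_i$.
We use the following assumptions.\\
(A1) For each design, the singular postures form a set of dimension at most $p-2$, and $\dim\mathcal N\le m-2$;\\
(A2) Each design has a fibre $\psi^{-1}(x)$ that consists of a single fold;\\
(A3) Of any two distinct designs with equally many joints, one has a fold whose value is a regular value of the other.

\subsection{Lie Brackets and Transport}

Regard $\psi$ as one map on the disjoint union of the regular postures of all designs, and let $M_x$ be its fibre over $x$.
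A vector field on $\mathcal X$ has a \emph{lift} given by (\ref{e:pinv}).
Let $X_1,\dots,X_m$ be the lifts of the coordinate fields of an analytic chart.
Their iterated brackets of length at least two will be called \emph{bracket fields}.
These are tangent to the fibres, and their restrictions to $M_x$ span a Lie algebra $\h_x$.

Let $\mathcal M$ be the module spanned by the bracket fields over the analytic functions of $x$.
For lifts $X,X'$ of analytic fields, $[X,\mathcal M]\subset\mathcal M$, and $[X,X']$ differs from the lift of the corresponding bracket by an element of $\mathcal M$.
Hence $\h_x$ does not depend on the chart.
We write $j_q^k\h$ for its space of $k$-jets at $q\in M_x$.
We call $q$ \emph{full} if $j^3_q\h$ contains every $3$-jet of a vector field on the fibre.
Fullness is an open condition, and it implies that the $X_a$ and their brackets span the tangent space of the joint space at $q$.
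These definitions, and the next lemma, apply to any analytic submersion with an analytic metric.

\begin{lemma}\label{l:tr}
If the flow of the lift $X$ of an analytic field takes $q$ to $\bar q$, then the induced local map of fibres takes $j^k_q\h$ onto $j^k_{\bar q}\h$.
\end{lemma}

\begin{proof}
It suffices to work over one chart.
Pull a bracket field $Y$ back by the flow.
Its $k$-jet at $q$ is analytic in time, and its time derivatives at zero are $j^k_q(\ad X)^lY\in j^k_q\h$.
It therefore stays in this finite-dimensional space.
The reversed flow gives the other inclusion.
\end{proof}

Three classical results will be used.\\
(P1) (Chow--Rashevskii, see \cite{ASa}.)
Suppose that some vector fields and their brackets span the tangent space at a point.
Then concatenations of their forward and backward flows, of total duration less than any given $\delta>0$, reach a neighbourhood of that point.
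If the spanning condition holds throughout a connected manifold, any two points can be joined;\\
(P2) (Nachbin \cite{Nac}.)
A subalgebra of the smooth real functions on a manifold is dense if it has no common zero, separates points, and has differentials spanning every cotangent space;\\
(P3) (Formanek \cite{For}, Razmyslov \cite{Raz}.)
There is a multilinear noncommutative polynomial whose values on real $d\times d$ matrices are all scalar and not all zero.

\subsection{Problem Statement}

Fix a point $x$ that lies in every workspace and is a regular value of every design.
Let $\mathcal O$ be an open coordinate ball about $x$, as small as desired, consisting of regular values.
Then $M_x$ is the compact disjoint union of the self-motion manifolds of the designs.
A leader in $\mathcal O$ never brings a follower to a singular posture.
Thus a closed leader path $\gamma$ in $\mathcal O$, based at $x$, defines through (\ref{e:pinv}) a \emph{return map}
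\[
h_\gamma:M_x\to M_x .
\]
Since $\gamma$ is contractible in $\mathcal O$, we have $h_\gamma\in\Diff_0(M_x)$.
The problem is to determine what other restrictions the return maps obey.

\begin{remark}\label{r:speed}
The return map does not depend on the parametrization of $\gamma$.
A polygonal path can be traversed smoothly by stopping at its corners, and slowly enough to meet any positive bounds on velocity, acceleration and jerk, as required in \cite{Ge}.
Nonredundant followers for which $\mathcal O$ consists of regular values simply return to their initial postures, so they may be added to the team.
\end{remark}

\section{Steering the Self-motions of Multiple Heterogeneous Manipulators}

\subsection{An Approximation Criterion}

Interpolation at finitely many points does not by itself imply uniform approximation.
For Lie algebras of vector fields, the gap is closed by an identity that turns brackets into multiplication by functions.
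Identities of this kind, and their construction from the projective algebra, are due to Razmyslov \cite{Raz}.
We prove the form needed here.

\begin{lemma}\label{l:raz}
For each $d\ge1$ there is a multilinear noncommutative polynomial $P_d$ such that, for smooth vector fields on any $d$-dimensional manifold,
\begin{equation}\label{e:raz}
P_d(\ad Y_1,\dots,\ad Y_N)Z=f_d(Y_1,\dots,Y_N)\,Z .
\end{equation}
At each point, $f_d$ is a nonzero scalar multilinear form in the $2$-jets of the $Y_i$.
In dimensions less than $d$, the left-hand side vanishes.
\end{lemma}

\begin{proof}
Put $r=d^2+2d$.
Call a nonconstant multilinear polynomial \emph{balanced} if its variables split into groups of size $r$ and it is alternating in each group.
There are three steps.

First, let $P$ be balanced, and evaluate $P(\ad Y)Z$ at the origin of $\R^d$.
It suffices to use monomial fields $y^\alpha\partial_j$, distinct within each group.
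Give such a field the weight $|\alpha|-1$.
Weights add under brackets, and a nonzero value at the origin requires total weight $-1$.
There are $d$ monomial fields of weight $-1$ and $d^2$ of weight $0$.
Hence each group has weight at least $0$, with equality only if all its members have weight at most $1$.
It follows that
\[
P(\ad Y)Z=T(j^2Y)\,Z
\]
for a matrix-valued multilinear form $T$.
In a smaller dimension every group has positive weight, and the expression vanishes.

Second, we find a balanced $P$ with $T\ne0$.
The fields $\partial_i$, $y_i\partial_j$ and $y_i\sum_jy_j\partial_j$ span a copy of $\mathfrak{sl}_{d+1}(\R)$, of dimension $r$.
It suffices to find $P$ that is nonzero in its adjoint representation.
By complexification we may work in $\mathfrak k=\mathfrak{su}(d+1)$ instead.
Let $e=(e_1,\dots,e_r)$ be an orthonormal basis for $\kappa(a,b)=-\operatorname{tr}(\ad a\,\ad b)$.
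The matrices $\ad e_i$ are skew and linearly independent, and they generate $\operatorname{End}(\mathfrak k)$ by Burnside's theorem.
The sum
\[
\sum_\sigma\operatorname{sgn}(\sigma)\,C_0(\ad e_{\sigma(1)})C_1\cdots(\ad e_{\sigma(r)})C_r
\]
is nonzero for suitable matrix units $C_l$, since such choices produce all $r\times r$ minors of the array of entries of the $\ad e_i$.
It is therefore nonzero for suitable words $C_l$ in the $\ad e_i$.
We obtain a multilinear polynomial $g(z_1,\dots,z_r;v_1,\dots,v_k)$, alternating in $z$, whose value $g(e;e_I)$ in the adjoint representation is nonzero for some multi-index $I$.
Let $g^*$ be obtained by reversing all words in $g$.
Then
\begin{equation}\label{e:pos}
\sum_I g^*(e;e_I)g(e;e_I)=\pm\sum_I g(e;e_I)^Tg(e;e_I)\ne0 .
\end{equation}

Start from $g^*(z';v')g(z;v)$.
For each $l\le k$, put $a_1=v_l$ and $b_1=v_l'$, introduce new variables $a_2,b_2,\dots,a_r,b_r$, multiply by $\prod_{i\ge2}\kappa(a_i,b_i)$, and alternate separately in the $a_i$ and the $b_i$.
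When every group is set equal to $e$, the result is $((r-1)!)^k$ times (\ref{e:pos}).
The scalar factors can be absorbed into the polynomial.
Indeed, for any $G$ that is multilinear and alternating in $z_1,\dots,z_r\in\mathfrak k$,
\[
\kappa(a,b)\,G(z_1,\dots,z_r)=-\sum_{i=1}^r G(z_1,\dots,[a,[b,z_i]],\dots,z_r),
\]
and the right-hand side is again alternating in $z$.
This gives the required balanced polynomial.

Third, the values of $T$ span a nonzero conjugation-invariant space of matrices.
If they are all scalar, take $P_d=P$.
Otherwise $d\ge2$ and the space contains $\mathfrak{sl}_d(\R)$, so products of two values span all matrices.
Substitute products of two copies of $P$, in fresh variables, into the polynomial of P3.
The result is balanced and has the required properties.
\end{proof}

\begin{theorem}\label{t:SW}
Let $\h$ be a Lie algebra of smooth vector fields on a finite disjoint union of manifolds of positive dimension.
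Suppose that $\h$ realizes every $3$-jet at every point.
Suppose also that any two distinct points in components of the same dimension $d$ are separated by a function $f_d(Y_1,\dots,Y_N)$ with $Y_i\in\h$.
Then $\h$ is dense in the space of all smooth vector fields.
\end{theorem}

\begin{proof}
We first record a consequence of the jet hypothesis at a single point:
\begin{equation}\label{e:imm}
\begin{array}{c}
\text{the functions $f_d(Y)$ do not all vanish there,}\\
\text{and their differentials span the cotangent space.}
\end{array}
\end{equation}
The first assertion follows from Lemma \ref{l:raz}.
The differentials depend only on $3$-jets, and $f_d$ is coordinate-free by (\ref{e:raz}).
Their span is therefore invariant under $GL_d(\R)$.
If it were zero, $f_d(Y)$ would be constant for all fields on $\R^d$.
It would then vanish for compactly supported fields, and hence for all jets, contrary to Lemma \ref{l:raz}.
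This proves (\ref{e:imm}).

Let $M'$ be the union of the components of largest dimension $d$.
Let $\mathcal A$ be the algebra generated by the functions $f_d(Y)$ on $M'$, without adjoining a unit, and extend them by zero elsewhere.
Lemma \ref{l:raz} gives $\mathcal A\h\subset\h$, and P2 shows that $\mathcal A$ is dense in $C^\infty(M')$.
Since $\h$ spans every tangent space, a partition of unity shows that its closure contains every field supported on $M'$.
By induction, the restriction of $\h$ to the remaining components is dense as well.
The two statements give the result.
\end{proof}

For manipulators, we apply $f_d$ on each fibre to tuples of bracket fields and call the resulting analytic functions \emph{bracket invariants}.
Two distinct points of a fibre, in components of the same dimension, are \emph{twins} if all bracket invariants agree at them.
By multilinearity this notion is independent of the chart.
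Applying $\ad X_a$ to (\ref{e:raz}) gives
\[
X_af_d(Y_1,\dots,Y_N)=\sum_i f_d(Y_1,\dots,[X_a,Y_i],\dots,Y_N).
\]
By analyticity, twins remain twins when both move under the same constant linear combination of the $X_a$.
To apply Theorem \ref{t:SW}, we must show that every regular posture is full and that there are no twins.

\subsection{Analysis near a Fold}

At a fold, the analytic Morse lemma with parameters gives coordinates $(t,\eta)\in\R^{m-1}\times\R^{d+1}$ and task coordinates $(t,\varepsilon)$ in which
\begin{equation}\label{e:fold}
\psi(t,\eta)=\big(t,\tfrac12\langle A\eta,\eta\rangle\big),
\end{equation}
where $A$ is symmetric and invertible.
After a linear change of $\eta$, the joint metric at the origin has the form
\begin{equation}\label{e:metric}
|d\eta-B\,dt|^2+g_0(dt),
\end{equation}
with $g_0$ positive definite.
The fold is anisotropic exactly when $A$ is not scalar.
The next lemma is where the serial structure of the arm enters.

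\begin{lemma}\label{l:kal}
At every fold, the pair $(A,B)$ is controllable.
\end{lemma}

\begin{proof}
Otherwise $Ae=ae$ and $B^Te=0$ for some $e\ne0$, and $a\ne0$.
Let $\xi=(0,e)\in\ker J$, and let $H$ be the Hessian of $\varepsilon\circ\psi$ at the fold.
By (\ref{e:fold}) and (\ref{e:metric}), $H(\xi,\cdot)$ is $a$ times the metric product with $\xi$.
In joint coordinates, let $\xi_j$ be the first nonzero component.
Then $H(\xi,\partial_{q_j})=a\xi_j\ne0$.

On the other hand, $\partial_{q_j}(\varepsilon\circ\psi)$ is the derivative of $\varepsilon$, at $\psi(q)$, along the rotation about the current $j$th axis.
It is therefore a smooth function of $q_1,\dots,q_{j-1}$ and $\psi(q)$.
All these quantities have zero derivative along $\xi$.
Thus $H(\xi,\partial_{q_j})=0$, a contradiction.
\end{proof}

The \emph{model} of the fold is the map (\ref{e:fold}) on $\{\eta\ne0\}$, with the constant metric (\ref{e:metric}).
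Let $\Pi_\eta$ be the orthogonal projection onto $(A\eta)^\perp$.
The lifts of $\partial_\varepsilon$ and $c\cdot\partial_t$ in the model are
\begin{equation}\label{e:lifts}
X=\frac{A\eta}{\langle A\eta,A\eta\rangle},\qquad X_c=c\cdot\partial_t+\Pi_\eta Bc .
\end{equation}
Its bracket fields are independent of $t$ and homogeneous in $\eta$.

\begin{lemma}\label{l:model}
In the model of an anisotropic fold, every point is full.
\end{lemma}

\begin{proof}
We treat in turn the values of the fields, their linear parts, and their higher jets.

First, the fields (\ref{e:lifts}) span the same distribution as the linear field $A\eta$ and the constant fields $c\cdot\partial_t+Bc$.
Their brackets include $A^kBc$ for all $k\ge1$.
These span $\R^{d+1}$, by Lemma \ref{l:kal} and the invertibility of $A$.
Hence $\h$ spans every tangent space of every fibre.
The model is connected, so by P1 and Lemma \ref{l:tr} it suffices to prove fullness at one point.

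Second, let $\mathfrak i_\eta\subset\mathfrak{gl}((A\eta)^\perp)$ consist of the linear parts of the fields in $\h$ that vanish at $\eta$.
We claim that it is an ideal.
This is trivial if $d=1$, so let $d\ge2$.
By Lemma \ref{l:tr}, $j^1\h$ has constant rank, and hence $\mathfrak i_\eta$ varies continuously.
By homogeneity it depends only on $\nu=A\eta/|A\eta|\in S^d$.

Choose $u=Bc\ne0$ and put $b=Au/|Au|$.
For $\eta$ not parallel to $u$, the line $s\mapsto(sc,\eta+su)$ is a trajectory of the lift of a polynomial field on the task space.
That lift has the form $\dot\eta=u+\chi A\eta$, where $\chi$ vanishes on the line.
A transported tangent vector $\xi$ of the fibre therefore satisfies $\xi\perp\nu$ and $\dot\xi\parallel\nu$.
This is parallel transport on the round sphere along a meridian from $-b$ to $b$.
By continuity, $\mathfrak i$ is preserved along every closed meridian.

Transport along the meridian through a unit vector $e\perp b$ acts on $b^\perp$ as the reflection $I-2ee^T$.
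Products of two such reflections generate $SO(d)$.
Thus $\mathfrak i$ is normalized by all rotations at $b$, and by parallel transport the same holds at every $\nu$.

Since $A$ is not scalar and $d+1\ge3$, it has a unit eigenvector $\nu$ such that $A|_{\nu^\perp}$ is not scalar.
The flow of $X$ preserves the corresponding ray and transports tangent vectors by the matrices $e^{\tau A}|_{\nu^\perp}$.
The normalizer of $\mathfrak i$ there contains the skew matrices, the scalars and a nonscalar symmetric matrix.
It is therefore all of $\mathfrak{gl}_d(\R)$.
This proves the claim at that point, and Lemma \ref{l:tr} gives it everywhere.

Third, we extract jets from a branch point of the flow of $X$ in complex time.
Take unit eigenvectors $e_1,e_2$ of $A$ with eigenvalues $a_1\ne a_2$.
By Lemma \ref{l:kal} we can choose $u=Bc$ with $\langle u,e_1\rangle\ne0$.
Let $E$ be the fibre through $\eta_0=A^{-1}(e_1+e_2)$, and let $V$ be the complexification of $j^3_{\eta_0}\h$.
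Put
\[
\Theta(\tau,\eta)=\tfrac12\langle Ae^{\tau A}\eta,e^{\tau A}\eta\rangle .
\]
The flow of $X$ from $E$ to the level $\varepsilon=s$ is $\eta\mapsto e^{\tau A}\eta$, where $\tau=\tau(s,\eta)$ solves $\Theta(\tau,\eta)=s$.
It pulls $\Pi u$ back to
\[
G_s(\eta)=\Pi_\eta e^{-\tau(s,\eta)A}u .
\]
The derivatives of $G_s$ at the initial level are the restrictions of $(\ad X)^kX_c$, $k\ge1$, which belong to $\h$.
Hence $j^3_{\eta_0}(G_s-\Pi u)\in V$ near that level.
Regard this jet as a function of $\tau(s,\eta_0)$.
It is holomorphic on $\mathbb C$ outside the zeros of
\[
\partial_\tau\Theta(\tau,\eta_0)=e^{2a_1\tau}+e^{2a_2\tau},
\]
so it lies in $V$ on that whole connected domain.

There is a simple zero at $\tau_*=\mathrm i\pi/(2(a_2-a_1))$.
Near $(\tau_*,\eta_0)$ we can therefore replace $\tau$ by a holomorphic coordinate $w$ such that
\[
\Theta=\Theta(\tau_*,\eta_0)+\ell(\eta)+w^2,\qquad \ell(\eta_0)=0 .
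\]
For $s=\Theta(\tau_*,\eta_0)+\delta$, with $\delta\ne0$ small, there are two branches $w=\pm\sqrt{\delta-\ell}$.
The difference of the two fields $G_s$ is odd in $w$.
Consequently
\begin{equation}\label{e:branch}
j^3_{\eta_0}\sum_{k\ge0}(\delta-\ell)^{k+1/2}K_k\in V,
\end{equation}
where the $K_k$ are holomorphic fields on the complexified fibre, and $v=K_0(\eta_0)$ is a nonzero multiple of $\Pi_{\eta_0}Ae^{-\tau_*A}u$.
After division by $\sqrt\delta$, (\ref{e:branch}) is a Laurent series in $\delta$, and each coefficient belongs to $V$.
For $j=1,2,3$, the coefficient of $\delta^{-j}$ has lowest-order term
\begin{equation}\label{e:lead}
(-1)^j\binom{1/2}{j}(d\ell)^j\,v .
\end{equation}
Here $d\ell$ is the restriction of $\langle e^{2\tau_*A}(e_1+e_2),\cdot\rangle$.
This functional annihilates $A\eta_0$, so $d\ell(v)$ is a nonzero multiple of
\[
\langle e^{\tau_*A}(e_1+e_2),Au\rangle
=e^{a_1\tau_*}\big(a_1\langle u,e_1\rangle+\mathrm i\,a_2\langle u,e_2\rangle\big)\ne0 .
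\]
In suitable complex linear coordinates, (\ref{e:lead}) is thus a nonzero multiple of $y_1^j\partial_1$.

For $j=1$ this is a rank-one matrix with nonzero trace.
No proper ideal of $\mathfrak{gl}_d$ contains such a matrix, so $\mathfrak i_{\eta_0}=\mathfrak{gl}_d(\R)$.
The leading terms of degree $j$ in $V$ therefore form a $\mathfrak{gl}_d(\mathbb C)$-module.
Bracketing $y_1^j\partial_1$ with $y_1\partial_k$ gives $y_1^j\partial_k$ for $k\ne1$.
Linear changes of coordinates then give every $j$th power of a linear form times every constant vector.
These span all homogeneous fields of degree $j$.
Hence $\eta_0$ is full.
\end{proof}

\begin{lemma}\label{l:scale}
Let regular postures $q^k=(t^k,\eta^k)$ converge to an anisotropic fold.
Put $s_k=|\eta^k|$, and suppose that $\eta^k/s_k\to\bar\eta$.
Then $q^k$ is full for large $k$.
For each bracket invariant $F$ formed in the chart $(t,\varepsilon)$, there is an integer $w>0$ such that
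\begin{equation}\label{e:scale}
s_k^wF(t^k,s_k\eta)\to F^0(\eta)\qquad\text{on }\{\eta\ne0\},
\end{equation}
where $F^0$ is the same invariant of the model.
In particular, $|F(q^k)|\to\infty$ for some $F$.
\end{lemma}

\begin{proof}
Substitute $(t^k+s_kt,s_k\eta)$ for $(t,\eta)$ and $s_k^2\varepsilon$ for $\varepsilon$.
The map (\ref{e:fold}) is unchanged, and the joint metric divided by $s_k^2$ converges to (\ref{e:metric}).
Hence the lifts of $s_k\partial_t$ and $s_k^2\partial_\varepsilon$ converge to the model lifts, together with all their brackets.
Fullness follows from Lemma \ref{l:model}, since it is a rank condition on finitely many brackets.
Multilinearity gives (\ref{e:scale}).
Finally, some $F^0(\bar\eta)$ is nonzero by (\ref{e:imm}).
\end{proof}

\subsection{Global Analysis}

The information obtained near the folds now extends to all regular postures.

\begin{theorem}\label{t:global}
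Under Assumption A1, every regular posture is full.
Under Assumptions A1--A3, there are no twins, and $\h_x$ is dense in the space of smooth vector fields on $M_x$.
\end{theorem}

\begin{proof}
We first prove fullness, then show that one pair of twins would force almost every posture to have a twin, and finally exclude this at a fold.

For one design, let $Z$ be the set of regular postures that are not full.
By Lemma \ref{l:tr}, $\psi(Z)$ is open.
The set $Z$ is closed among the regular postures, and by Lemma \ref{l:scale} it does not accumulate at an anisotropic fold.
Since the torus is compact, $\psi(Z)\setminus\mathcal N$ is also closed in $\mathcal X\setminus\mathcal N$.
By A1, the latter set is connected and dense in the noncompact space $\mathcal X$, so it is not contained in the workspace.
Thus $\psi(Z)\setminus\mathcal N$ is empty.
Since $\psi(Z)$ is open, $Z$ is empty.

Now fix designs $i,j$ with equally many joints, allowing $i=j$.
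Let $D$ be the set of regular postures of design $i$ that have a twin in design $j$, and suppose that $D\ne\emptyset$.
Short concatenations of the flows of the $X_a$ preserve twins, so $D$ is open by P1.
Let $R$ be the set of regular postures of design $i$ whose values lie outside $\mathcal N_j$.
By A1, its complement has codimension at least two, so $R$ is connected and dense.

Suppose that $q^k\in D$ converge to $q\in R$.
Passing to a subsequence, their twins converge to a posture $q'$.
If $q'$ were singular, it would be an anisotropic fold.
Lemma \ref{l:scale} would then give an invariant that is unbounded on the twins, although it is bounded on the $q^k$.
Thus $q'$ is regular.
If $i=j$, then $q'\ne q$, because by (\ref{e:imm}) the map $\psi$ and finitely many invariants separate the points near $q$.
Therefore $q$ and $q'$ are twins.
So $D\cap R$ is nonempty, open and closed in $R$, and $R\subset D$.

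Suppose that $i\ne j$.
By A3, after exchanging $i$ and $j$ if necessary, design $i$ has a fold whose value is regular for design $j$.
The nearby fold values form a hypersurface, so by A1 we may take this fold to be anisotropic.
Let $q^k\in R$ converge to it.
A subsequence of the twins converges to a regular posture of design $j$.
This contradicts the last assertion of Lemma \ref{l:scale}.

Suppose that $i=j$.
At the fold in A2, the matrix $A$ is definite.
By compactness, the fibres over nearby values lie in the chart (\ref{e:fold}).
Each nearby fold is therefore also a whole fibre, and by A1 we may take it to be anisotropic.
Choose $u=Bc\ne0$, and choose $q^k\in R$ as in Lemma \ref{l:scale}, with $A\bar\eta$ not parallel to $u$.
Each $q^k$ and its twin lie on one small ellipsoid.
After rescaling, a subsequence of the twins converges to a point $\bar\eta'$ on the model ellipsoid through $\bar\eta$.

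By (\ref{e:imm}) and (\ref{e:scale}), the function $\langle A\eta,\eta\rangle$ and finitely many rescaled invariants separate the points of a fixed neighbourhood of $\bar\eta$ for all large $k$.
Hence $\bar\eta'\ne\bar\eta$, and these points are twins in the model.
They remain twins under the flow of $X_c$.
On the ellipsoid this is the gradient flow of $\langle u,\eta\rangle$, which has exactly two critical points, and $\bar\eta$ is neither of them.
In one of the two time directions, both trajectories therefore converge to the same critical point.
But the model invariants are independent of $t$, and by (\ref{e:imm}) they separate the points of the ellipsoid near that critical point.
This is a contradiction.

Thus there are no twins, and Theorem \ref{t:SW} gives the density of $\h_x$.
\end{proof}

\begin{corollary}\label{c:one}
For a design satisfying A1, any two regular postures are joined by a solution of (\ref{e:pinv}) through regular postures.
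No nonempty submanifold of positive codimension in the regular postures is invariant under all leader motions.
In particular, there is no stable surface.
\end{corollary}

\begin{proof}
The regular postures form a connected set by A1, and they are all full.
Both assertions follow from P1.
\end{proof}

\subsection{Steering by the Leader}

\begin{theorem}\label{t:main}
Suppose that Assumptions A1--A3 hold, and let $x$ and $\mathcal O$ be as in Section 2.3.
Let $\Phi\in\Diff_0(M_x)$, and let $S\subset M_x$ be finite.
Every $C^\infty$ neighbourhood of $\Phi$ contains the return map $h_\gamma$ of a smooth closed leader path in $\mathcal O$ such that $h_\gamma=\Phi$ on $S$.
\end{theorem}

\begin{proof}
The return maps form a group, since paths can be concatenated and reversed.
Let $\mathcal H$ be its closure in $\Diff_0(M_x)$.

A bracket field $Y$ of length $r$ is the leading term of an iterated commutator of flows of the $X_a$.
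With flow times $s^{1/r}$, this commutator equals $\exp(sY)+o(s)$ in every $C^k$ norm.
Its task path is closed because coordinate fields commute, and it lies in $\mathcal O$ for small $s$.
Taking products, we obtain for each $Y\in\h_x$ return maps $h_s=\exp(sY)+o(s)$.
The convergence of consistent one-step schemes, applied to the flow and its variational equations, gives $(h_{1/k})^k\to\exp Y$.
By Theorem \ref{t:global}, $\mathcal H$ therefore contains the flow of every smooth field on $M_x$.
An isotopy is the flow of a time-dependent field, and so is a limit of products of such flows.
Hence $\mathcal H=\Diff_0(M_x)$.

It remains to make the values on $S$ exact.
Consider the manifold of tuples of postures, one for each point of $S$ and of the corresponding design, with a common value in $\mathcal O$.
The fields $X_a$ act on all entries together.
Since $\h_x$ is dense, it takes arbitrary values on the finite set $\Phi(S)$.
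Thus P1 applies at this tuple.
For each $\delta>0$, every sufficiently close tuple over $x$ can be moved to $\Phi(S)$ by a closed leader path of coordinate length less than $\delta$.
The return maps of such paths tend to the identity as $\delta\to0$.
Choose $\delta$ small, then choose a return map sufficiently close to $\Phi$, and append the correcting path.
Remark \ref{r:speed} provides a smooth parametrization.
\end{proof}

The following corollaries are stated under the hypotheses of Theorem \ref{t:main}.

\begin{corollary}\label{c:steer}
Give each of finitely many followers an initial and a target posture over $x$.
One closed leader path in $\mathcal O$ takes every follower exactly to its target if and only if the following hold.\\
(i) Each target lies in the same component of $M_x$ as the initial posture.\\
(ii) Two copies of one design have equal targets exactly when they have equal initial postures.\\
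(iii) On each component that is a circle, the targets have the same cyclic order as the initial postures.
\end{corollary}

\begin{proof}
These are exactly the conditions under which an element of $\Diff_0(M_x)$ takes the initial postures to the targets.
Necessity follows from $h_\gamma\in\Diff_0(M_x)$, and sufficiency from Theorem \ref{t:main}.
\end{proof}

\begin{corollary}\label{c:sync}
Choose one target posture in each component of $M_x$.
There is a smooth periodic leader in $\mathcal O$ whose return map fixes the targets, and under which every initial posture outside a closed null set converges exponentially, at multiples of the period, to the target in its component.
In particular, copies of one design that start in the same component, outside this set, synchronize in joint space.
\end{corollary}

\begin{proof}
Choose a Morse function whose only local minima are the targets, and a metric for which its gradient flow is Morse--Smale.
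Let $\Phi$ be the time-one map of the negative gradient flow.
Morse--Smale diffeomorphisms form a $C^1$-open set and are structurally stable \cite{PS}.
Theorem \ref{t:main} thus gives a Morse--Smale return map whose sinks are exactly the targets.
The complement of their basins is closed and is a finite union of stable manifolds of positive codimension.
\end{proof}

\begin{corollary}\label{c:chaos}
There is a smooth periodic leader in $\mathcal O$ whose return map has a horseshoe, and hence positive topological entropy, on every component of $M_x$ of dimension at least two.
For a design of redundancy one, every return map has zero entropy.
\end{corollary}

\begin{proof}
In dimension at least two, a horseshoe can be created by an isotopy supported in a ball, and it persists under $C^1$-small perturbations \cite{KaH}.
Apply Theorem \ref{t:main}.
For redundancy one, the return map consists of circle diffeomorphisms, which have zero entropy \cite{KaH}.
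\end{proof}

\begin{remark}
The leader in Corollary \ref{c:sync} depends on the designs and the targets.
It does not depend on the number of followers or on their initial postures.
The targets may, for example, maximize the manipulability on each component.
This subtask is then achieved asymptotically, at each return to $x$, without any null-space input.
\end{remark}

\section{Planar and Spatial Manipulators}

It remains to verify Assumptions A1--A3.

\begin{theorem}\label{t:planar}
For the position task in $\R^2$, every planar arm with $p\ge3$ joints and positive link lengths $l_1,\dots,l_p$ satisfies A1 and A2.
Two such arms satisfy A3 if their bases differ, or if their sets of nonzero radii $|l_1\pm l_2\pm\cdots\pm l_p|$ differ.
\end{theorem}

\begin{proof}
Write $\psi=o+\sum l_ke^{\mathrm i\theta_k}$, where $\theta_k=q_1+\cdots+q_k$.
The singular postures are those with all links parallel.
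They form finitely many circles, on which $J$ has rank one.
Let $\lambda_k=\pm l_k$ be the signed lengths along the common direction.
The kernel of $J$ is $\{\sum\lambda_k\dot\theta_k=0\}$, and the Hessian is $-\sum\lambda_k\dot\theta_k^2$.
The kernel is the orthogonal complement of $(1,\dots,1)$ for this nondegenerate form.
The posture is therefore a fold exactly when $\sum\lambda_k\ne0$, that is, when $\psi\ne o$.

At a fold, $B$ has one column and $A$ has size $p-1\ge2$.
By Lemma \ref{l:kal}, $A$ is not scalar.
Hence $\mathcal N\subset\{o\}$, which proves A1.
A fully stretched posture proves A2.
The fold values are the circles about $o$ with the stated radii.
Under either condition in the theorem, some such circle of one arm meets the critical values of the other in a finite set.
This proves A3.
\end{proof}

For example, the two redundant manipulators simulated in \cite{Ge} have link lengths $(0.8,1.1,1.4)$ and $(1,1.1,1.2)$.
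Their sets of radii are $\{0.5,1.1,1.7,3.3\}$ and $\{0.9,1.1,1.3,3.3\}$.
Theorem \ref{t:main} and Corollaries \ref{c:steer} and \ref{c:sync} therefore apply to any number of copies of them, even with a common base.

A spatial design is specified by $p$ oriented axes and the tool $x_*$, so these designs form a manifold $\mathcal P$ of dimension $4p+m$.

\begin{theorem}\label{t:spatial}
Let $\mathcal X=\R^3$ and $p\ge4$, or let $\mathcal X=SE(3)$ and $p\ge7$.
Almost every design satisfies A1 and A2, and almost every pair of designs satisfies A3.
\end{theorem}

\begin{proof}
We first count the designs whose zero posture is singular, and then verify the three assumptions.

Fix the tool at the origin.
An axis is a twist $(\omega,v)$ with $|\omega|=1$ and $\omega\cdot v=0$.
A task covector is a wrench $(\mathsf f,\mathsf m)$, with $\mathsf m=0$ for the position task.
It annihilates the axis when $\mathsf f\cdot v+\mathsf m\cdot\omega=0$.
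For a nonzero wrench, these axes form a set of dimension three.
The pairs consisting of a wrench direction and $p$ annihilated axes thus have dimension $m-1+3p=4p-(d+1)$.

For $\mathsf f\ne0$, the annihilated axes not parallel to $\mathsf f$ form an affine line bundle over a twice-punctured sphere.
Hence the pairs with $\mathsf f\ne0$ and no axis parallel to $\mathsf f$ form a connected analytic manifold, and the remaining pairs have smaller dimension.
On this manifold, being an anisotropic fold is the nonvanishing of a polynomial: the rank condition is polynomial, and where it holds the projection onto $\ker J$ is rational.
One example therefore shows that the exceptions have smaller dimension.

For the example, take a pure force $\mathsf f$.
Let the first $k$ axes be those of a planar arm stretched along $\mathsf f$ towards the tool, with links $l_1,\dots,l_k$.
Take $k=d+2$ for the position task and $k=d+3$ for the pose task.
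These axes contribute rank one and two, respectively.
Choose the remaining one or three axes to cross the line of the force so that the total rank is $m-1$.
This is possible because such axes span the annihilator of the wrench.
Then $\ker J$ involves only the first $k$ joints, and the Hessian on it is the restriction of
\[
-\sum_{j=1}^k l_j(\xi_1+\cdots+\xi_j)^2 .
\]
It is negative definite.
As $l_1\to0$, the rank of $J$ stays constant, and the limiting form on $\ker J$ vanishes exactly on the line through $(1,-1,0,\dots,0)$.
Since $\dim\ker J\ge2$, the fold is anisotropic for small $l_1>0$.

Thus the designs with a singular zero posture have codimension at least $d+1$ in $\mathcal P$.
Those for which it is singular but not an anisotropic fold have codimension at least $d+2$.
For each $q$, replacing $\psi$ by $\psi(q+\cdot)$ is a diffeomorphism of $\mathcal P$.
The corresponding semialgebraic subsets of $\mathcal P\times\mathbb T^p$ therefore have the same codimensions.
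For almost every design, their slices have dimensions at most $m-1\le p-2$ and $m-2$.
This proves A1.

For A2, fix $\mathsf f\ne0$, and let $L(q)$ be the product of $\mathsf f$ with the tool position.
The zero posture is critical for $L$ when the pure force $\mathsf f$ annihilates every axis, which is a condition of codimension $p$.
By the same example, the critical cases that are not folds, or have an axis parallel to $\mathsf f$, have codimension at least $p+1$.
For almost every design, all critical points of $L$ are therefore folds with no axis parallel to $\mathsf f$.

Choose a point on each axis, and write the tool position as $c_0+\sum_kR_k(q)c_k$.
Here $c_k$ is the $k$th link vector and $R_k$ is the product of the first $k$ joint rotations.
For fixed axis directions, $\max_qL$ is a convex function of the $c_k$, so it is differentiable almost everywhere.
At a point of differentiability, all maximizers give the same gradient, and hence the same vectors $R_k^T\mathsf f$.
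Now $R_k^T\mathsf f$ is obtained from $R_{k-1}^T\mathsf f$ by a rotation through $-q_k$ about $\omega_k$, and $R_{k-1}^T\mathsf f$ is not parallel to $\omega_k$.
These vectors therefore determine $q$, and the maximizer is unique.
The parametrization of designs by axis directions, link vectors and tool orientation is a submersion, so this holds for almost every design.
The maximizer is then a fold that is a whole fibre, which proves A2.

Finally, fix a fold value of one design.
By Sard's theorem, it is a regular value of a second design for almost every rigid placement of the latter.
Fubini's theorem gives A3.
\end{proof}

\begin{remark}
Some restriction on spatial designs is necessary.
For a spherical wrist with orthogonal consecutive axes, the flip $(q_a,q_b,q_c)\mapsto(q_a+\pi,-q_b,q_c+\pi)$ preserves both $\psi$ and the joint metric.
It commutes with every return map, so the conclusion of Theorem \ref{t:main} fails.
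We do not classify such special designs, and we do not claim that A3 is necessary.
\end{remark}

\section{Conclusion}

For all redundant planar revolute arms with a position task, and for almost all redundant spatial ones with a position or pose task, the pseudoinverse return maps of closed paths in a ball of regular values are dense among the diffeomorphisms isotopic to the identity.
Under the separation condition A3, this holds for a whole heterogeneous team driven by one leader.
The leader can therefore perform posture subtasks without null-space inputs, and it can also cause chaos when the redundancy is at least two.
The proofs give no bound on the length of the required paths.
Such bounds, the effect of joint limits, and the case of spatial arms with symmetries remain open.

\end{document}
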